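# How Far Is a Risk Measure from a Divergence Ball? Sharp Bounds for Every Tail Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fröhlich and Williamson (2023) classify coherent risk measures by their *fundamental function* and construct an $f$-divergence risk measure for each tail sensitivity. We ask how well divergence risk measures can imitate the other members of such a class on samples of size $n$. For every concave fundamental function, we determine the worst-case distortion of the best divergence up to universal constants.

For Pareto tails of index $p$, the answer is $(\log n/\log\log n)^{r/(r+1)}$, where $r=\max\{p,p/(p-1)\}$. In particular, the exponent is $2/3$ for the tail class of the $\chi^2$ divergence. The divergence with matching fundamental function has worst-case distortion of order $\log n$, so it can be improved by a power of $\log n$, and our lower bound shows exactly how far. The hardest risk measures in these classes are neither of Marcinkiewicz nor of Lorentz type.

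## 1 Introduction

Appendix A.5 summarizes the paper in non-technical terms.

A learner who is concerned about rare, large losses can minimize a coherent risk measure of the loss in place of its mean. A popular choice is the *divergence risk measure*
$$\rho(X)=\sup\{\mathbb E[XZ]: Z\ge0,\ \mathbb E Z=1,\ \mathbb E f(Z)\le\varepsilon\}.\tag{1}$$
It is specified by one convex function, and its dual form is an expected loss with two auxiliary parameters. General law invariant coherent risk measures have no comparably simple description. How much is lost by using only (1)?

Fröhlich and Williamson (2023) describe the tail sensitivity of a risk measure $R$ by its fundamental function $\phi(t)=R(\chi_{(0,t]})$. All risk measures with the same $\phi$ lie between a Marcinkiewicz and a Lorentz norm, and the authors construct a divergence which represents the class. They suggest that the choice of $\phi$ matters more than the choice within the class, and they call for a quantitative comparison. We carry out such a comparison in the worst case over samples of size $n$, allowing the divergence to be chosen freely.

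### 1.1 Related Work

Divergence risk measures induce norms equivalent to Orlicz norms (Dommel & Pichler, 2021). The position of an Orlicz space among the spaces with its fundamental function has been studied qualitatively, from Lorentz (1961) to Musil et al. (2023).

Montgomery-Smith and Semenov (1998) characterize Orlicz spaces by their behaviour under mixtures of distributions. Proposition 2.3 is a quantitative version of their idea. Acciaio and Svindland (2013) study the effect of mixtures on risk measures.

The closest quantitative results concern symmetric norms on $\mathbb R^n$. Andoni et al. (2017, Appendix B) reduce general symmetric norms to Orlicz-type functionals at a logarithmic loss. They also give an $\Omega(\sqrt{\log n})$ obstruction based on a Marcinkiewicz norm. Patton et al. (2023) approximate symmetric norms by Lorentz norms within $O(1+\log(1/\phi(1/n)))$. They show that the Marcinkiewicz norm with $\phi(t)=t^{1/p}$ is at distance $\Omega((\log n)^{1/p})$ from submodular norms. Both lower bounds use an extreme member of the class. For our problem, the extreme members give the wrong exponent (Section 5).

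### 1.2 Contributions

Theorem 3.5 gives the optimal worst-case distortion for every concave $\phi$ and every $n$, up to universal constants. The lower bound comes from an explicit family of risk measures. The following are special cases.

| Reference tail | $\phi(t)$, up to constants | Optimal distortion |
|---|---|---|
| Exponential, Gaussian, Weibull | $(\log(e/t))^{-\gamma}$ | $\log\log n$ |
| Lognormal | $\exp(-\gamma\sqrt{\log(1/t)})$ | $\sqrt{\log n}$ |
| Pareto, index $2$ | $\sqrt t$ | $(\log n/\log\log n)^{2/3}$ |
| Pareto, index $p$ | $t^{1/p}$ | $(\log n/\log\log n)^{r/(r+1)}$ |

For Pareto tails, we also show that the construction of Fröhlich and Williamson has worst-case distortion of order $\log n$.

### 1.3 Use in Machine Learning

Suppose that an engineer cares about $R$ but trains with $\rho$, using a nonnegative loss. If the distortion between them is $\Delta$, every minimizer of the empirical $\rho$-risk has empirical $R$-risk within a factor $\Delta$ of the optimum. This factor is attained by a class of two hypotheses with equal $\rho$-risk. Our results therefore give the worst-case price of this substitution.

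### 1.4 Notation and Assumptions

We work on $[0,1]$ with Lebesgue measure and take $n\ge2$. A *risk measure* is a law invariant functional on $\mathcal L^\infty$ which is monotone, subadditive, positively homogeneous and translation equivariant. In (1), $\varepsilon>0$, and $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $f(1)=0$, $f(0)<\infty$ and $f(v)/v\to\infty$.

The set $\mathcal E_n$ consists of the nonnegative functions which are constant on each cell $((k-1)/n,k/n]$. These represent samples of $n$ losses.

We write $|A|$ for Lebesgue measure. For $X\ge0$, let $S_X(u)=P(X>u)$. The decreasing rearrangement is $X^*(t)=|\{u\ge0:S_X(u)>t\}|$. By Fubini's theorem,
$$\langle X,Z\rangle:=\int_0^1X^*Z^*\,dt=\int_0^\infty\!\!\int_0^\infty\min\{S_X(u),S_Z(v)\}\,du\,dv.\tag{2}$$
We call $\bar X$ a *mixture* of a family of variables if $S_{\bar X}$ is a finite convex combination of their functions $S_X$.

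Throughout, $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(1)=1$. Let $\psi$ be the least concave majorant of $t/\phi(t)$, with $\psi(0)=0$. It has the same properties as $\phi$, and (Bennett & Sharpley, 1988, Section II.5)
$$t\le\phi(t)\psi(t)\le2t.\tag{3}$$
A risk measure with fundamental function $\phi$ satisfies, for $X\ge0$ (ibid.),
$$\|X\|_{M_\phi}:=\sup_t\frac{\phi(t)}t\int_0^tX^*\ \le\ R(X)\ \le\ \int X^*\,d\phi=:\|X\|_{\Lambda_\phi}.\tag{4}$$
Stieltjes integrals include a possible atom at $0$. "Increasing" and "decreasing" are meant weakly. The constants in $\lesssim$ and $\asymp$ are universal, except in Sections 4 and 5.

## 2 Distortion and Mixtures

**Definition 2.1.** The *distortion* between $R$ and $\rho$ is
$$\Delta_n(R,\rho)=\sup_{0\neq x\in\mathcal E_n}\frac{R(x)}{\rho(x)}\cdot\sup_{0\ne x\in\mathcal E_n}\frac{\rho(x)}{R(x)}.$$
Let $\Delta_n(R)$ be its infimum over all divergence risk measures $\rho$. Let $D_n(\phi)$ be the supremum of $\Delta_n(R)$ over all risk measures $R$ with fundamental function $\phi$.

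The unit ball and the envelope of $R$ on samples are
$$B=\{x\in\mathcal E_n:R(x)\le1\},\qquad \mathcal Z=\{z\in\mathcal E_n:\mathbb Ez=1,\ \mathbb E[xz]\le R(x)\ \ \forall x\in\mathcal E_n\}.$$
Their elements take values in $[0,n]$. Finite-dimensional duality gives $R(x)=\max_{z\in\mathcal Z}\mathbb E[xz]$ on $\mathcal E_n$. By permutation invariance, $\langle x,z\rangle\le1$ for $x\in B$ and $z\in\mathcal Z$. Mixtures can violate this inequality, and the size of the violation determines the distortion.

**Definition 2.2.** The *mixture gap* $\Gamma_n(R)\geq 1$ is the supremum of $\langle\bar x,\bar z\rangle$ over mixtures $\bar x$ of $B$ and $\bar z$ of $\mathcal Z$.

**Proposition 2.3.** *Every risk measure satisfies $\frac13\Gamma_n(R)\le\Delta_n(R)\le\Gamma_n(R)$.*

*Proof.* See Appendix A.1. ∎

The fundamental function constrains the tails of these mixtures. Put
$$\sigma(u)=\max_{x\in B}S_x(u),\qquad\tau(v)=\max_{z\in\mathcal Z}S_z(v).$$

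**Lemma 2.4.** *Let $R$ have fundamental function $\phi$. For mixtures $\bar x$ of $B$ and $\bar z$ of $\mathcal Z$, and $0<t\le1$,*
$$\int_0^t\bar x^*\le\psi(t),\qquad\int_0^t\bar z^*\le\phi(t),\tag{5}$$
$$\bar x^*(t)\le|\{\sigma>t\}|\le\frac2{\phi(\max\{t,1/n\})},\qquad \bar z^*(t)\le|\{\tau>t\}|\le\frac2{\psi(\max\{t,1/n\})}.\tag{6}$$

*Proof.* Let $t$ be a multiple of $1/n$. Testing $z\in\mathcal Z$ on indicators gives $\int_0^tz^*\le\phi(t)$. For $x\in B$, (4) gives $\int_0^tx^*\le\psi(t)$. Concavity extends both bounds to all $t$.

Now let $c\ge0$ be a supergradient of $\phi$ at $t$. Then $\mathbb E(z-c)^+=\max_s(\int_0^sz^*-cs)\le\phi(t)-ct$. This inequality passes to mixtures, so $\int_0^t\bar z^*\le ct+\mathbb E(\bar z-c)^+\le\phi(t)$. The argument for $\bar x$ is the same.

Finally, $u\sigma(u)\le\psi(\sigma(u))$, so (3) gives $u\phi(\sigma(u))\le2$. Likewise $v\psi(\tau(v))\le2$. Nonzero values of $\sigma$ and $\tau$ are at least $1/n$, which proves (6). ∎

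Integrating (6) by parts against (5) gives a first estimate, of the same form as that of Patton et al.:
$$\Gamma_n(R)\le2+2\log\big(1/\eta(1/n)\big),\qquad\eta\in\{\phi,\psi\}.\tag{7}$$

## 3 The Distortion of a Fundamental Function

A loss of height $1/\phi(s)$ on an event of probability $s$ has risk one. If it enters a mixture with weight $t/s$, it keeps its height but has probability only $t$. A suitable risk measure adds up many such contributions. A divergence risk measure cannot value the mixture at more than three times its worst component (Lemma A.1). The next definition measures how much can be accumulated in this way.

**Definition 3.1.** Let $\eta\in\{\phi,\psi\}$ and $K\ge16$, and let $E(t)=\eta(t)/t$ be the associated envelope function. A system of intervals $[a_i,b_i]$, possibly single points, is *admissible* if
$$\tfrac1n\le a_1\le b_1<a_2\le b_2<\dots<a_m\le b_m\le\tfrac1K,\qquad E(a_{i+1})\le E(b_i)/K.$$
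Its *shift function* is
$$s(t)=\frac{K\eta(b_i)}{E(\max\{t,a_i\})}\qquad\text{for } t\in(b_{i-1},b_i],$$
where the first piece is $[0,b_1]$. We define
$$H_\eta(K)=\sup\int_{[0,b_m]}\frac{d\eta(t)}{\eta(s(t))}.\tag{8}$$
The supremum runs over admissible systems and is zero if there are none.

The function $s$ is increasing, and $Kt\le s(t)\le Kb_i\le1$ on the $i$-th piece. For a system of points $a_i=b_i$, the integral in (8) reduces to
$$\sum_i\frac{\eta(a_i)-\eta(a_{i-1})}{\eta(Ka_i)},\qquad a_0=0.\tag{9}$$

### 3.1 Risk Measures Which Are Hard to Approximate

Our examples add spectral risk measures to the translation equivariant Marcinkiewicz risk measure $TM_\phi$ of Fröhlich and Williamson. For $0<t<1$, let $z_t$ equal $\phi(t)/t$ on $(0,t]$ and $(1-\phi(t))/(1-t)$ on $(t,1]$.

Let $\mathcal W$ be a finite set of decreasing functions $w\ge0$ with $\int_0^tw\le\phi(t)$ for all $t$. Put $z_w=(w-1)^++1-\mathbb E(w-1)^+$. With $F_X^{-1}$ denoting the quantile function, define
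$$R_{\mathcal W}(X)=\sup\left\{\int_0^1F_X^{-1}(1-\omega)z(\omega)\,d\omega:\ z\in\{z_t\}_{0<t<1}\cup\{z_w\}_{w\in\mathcal W}\right\}.$$

**Lemma 3.2.** *$R_{\mathcal W}$ is a risk measure with fundamental function exactly $\phi$. For $X\ge0$,*
$$\max_{w\in\mathcal W}\langle X,w\rangle-\mathbb EX\ \le\ R_{\mathcal W}(X)\ \le\ \max\Big\{\|X\|_{M_\phi},\max_{w\in\mathcal W}\langle X,w\rangle\Big\}+\mathbb EX.$$

*Proof.* All the $z$ are decreasing densities, so $R_{\mathcal W}$ is a supremum of spectral risk measures. The primitive of $z_t$ lies below $\phi$ and touches it at $t$. On the interval where $w>1$ we have $z_w\le w$. After this interval the primitive of $z_w$ is affine and ends at $\phi(1)$, so it too lies below $\phi$. The inequalities follow from $|z_w-w|\le1$ and $z_t\le(\phi(t)/t)\chi_{(0,t]}+1$. ∎

**Proposition 3.3.** *For $\eta\in\{\phi,\psi\}$ and $K\ge16$, there is a set $\mathcal W$ with*
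$$\Gamma_n(R_{\mathcal W})\gtrsim\min\{K,H_\eta(K)\}.$$

*Proof.* See Appendix A.2. ∎

### 3.2 A Matching Upper Bound

Up to a constant factor, no risk measure is harder to approximate than these examples.

**Proposition 3.4.** *If $R$ has fundamental function $\phi$, then for every $K\ge16$,*
$$\Gamma_n(R)\lesssim K+H_\phi(K)+H_\psi(K).$$

*Proof.* See Appendix A.3. ∎

**Theorem 3.5.** *For every concave fundamental function $\phi$ and every $n\ge2$,*
$$D_n(\phi)\asymp\inf_{K\ge16}\big(K+H_\phi(K)+H_\psi(K)\big),$$
*with constants independent of $\phi$ and $n$.*

*Proof.* Propositions 2.3 and 3.4 give the upper bound. Let $K_0\ge16$ be the least power of two with $H_\phi(K_0)+H_\psi(K_0)\le K_0$. It exists because both terms vanish for $K>n$. The infimum is at most $2K_0$.

If $K_0=16$, we use $D_n(\phi)\ge1$. Otherwise $H_\eta(K_0/2)>K_0/4$ for one choice of $\eta$, and Propositions 2.3 and 3.3 give $D_n(\phi)\gtrsim K_0$. ∎

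**Corollary 3.6.** *Theorem 3.5 also holds for the approximation of rearrangement invariant norms with fundamental function $\phi$ by Luxemburg norms.*

*Proof.* See Appendix A.4. ∎

## 4 Tail-Specific Distortion Rates

In this section and the next, $n$ is large and constants may depend on the tail class.

**Corollary 4.1.** *Let $\phi(t)=t^{1/p}$ with $1<p<\infty$. Put $q=p/(p-1)$ and $r=\max\{p,q\}$. Then*
$$D_n(\phi)\asymp\left(\frac{\log n}{\log\log n}\right)^{r/(r+1)}.$$

*Proof.* Let $16\le K\le\sqrt n$ and $\eta=\phi$. The gap condition reads $a_{i+1}\ge K^qb_i$, so an admissible system has $O(\log n/\log K)$ intervals. The piece ending at $b$ contributes at most
$$\int_0^b\frac{p^{-1}t^{1/p-1}\,dt}{(Kb^{1/p}t^{1/q})^{1/p}}=pK^{-1/p}.$$
Conversely, each point $K^{qi}/n\le1/K$, $i\geq 0$, contributes at least $(1-K^{-q/p})K^{-1/p}$ to (9). Hence $H_\phi(K)\asymp K^{-1/p}\log n/\log K$.

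Since $\psi(t)=t^{1/q}$, the same holds for $H_\psi$ with $q$ in place of $p$. Minimizing $K+K^{-1/r}\log n/\log K$ gives the claim. Values $K>\sqrt n$ cannot lower the infimum. ∎

For lighter tails, the simple estimate (7) is already sharp.

**Corollary 4.2.** *Let $\gamma>0$ and $0<\beta<1$.*

1. *If $\phi(t)\asymp(\log(e/t))^{-\gamma}$, then $D_n(\phi)\asymp\log\log n$.*
2. *If $\phi(t)\asymp\exp(-\gamma(\log(1/t))^\beta)$, then $D_n(\phi)\asymp(\log n)^\beta$.*

*Proof.* The upper bounds follow from (7). For the lower bounds, take $K=\log n$ and a large constant $\lambda$. In the first case use the points $\exp(-\lambda^j)$ with $\sqrt{\log n}\le\lambda^j\le\log n$. In the second use $\exp(-(\lambda j)^{1/\beta})$ with $\frac12\log n\le(\lambda j)^{1/\beta}\le\log n$. Here $j$ runs over integers.

From each point to the next larger one, $\phi$ grows by a factor between $2$ and a constant, while $t$ grows faster than any power of $K$. The system is therefore admissible. Moreover $\phi(Kt)\asymp\phi(t)$ at every point, so (9) is comparable to the number of points. Propositions 2.3 and 3.3 complete the proof. ∎

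## 5 Application

For a Pareto reference distribution, the construction of Fröhlich and Williamson (2023, Section 6) yields a divergence risk measure equivalent to the $\mathcal L^p$ norm. We compare it with the optimum.

**Proposition 5.1.** *Let $\phi(t)=t^{1/p}$, and fix $\rho$ with $\rho(X)\asymp\|X\|_p$ for $X\ge0$. The supremum of $\Delta_n(R,\rho)$ over risk measures $R$ with fundamental function $\phi$ is of order $\log n$.*

*Proof.* Let $x\in\mathcal E_n$ have values $x_1\ge\dots\ge x_n$. We have $x_k\le(k/n)^{-1/p}\|x\|_{M_\phi}$ and $\|x\|_{\Lambda_\phi}\le\frac1n\sum_kx_k(k/n)^{-1/q}$. Summation and Hölder's inequality give
$$\|x\|_p\lesssim(\log n)^{1/p}\|x\|_{M_\phi},\qquad\|x\|_{\Lambda_\phi}\lesssim(\log n)^{1/q}\|x\|_p.\tag{10}$$
Together with (4), this proves the upper bound.

For the lower bound, take $R=R_{\{w\}}$ with $w=\phi'\chi_{(0,n^{-1/2}]}$. Let $x_k=(k/n)^{-1/p}$ and $y=\min\{x,n^{1/(2p)}\}$. Both have $\mathcal L^p$ norm of order $(\log n)^{1/p}$. Lemma 3.2 gives $R(x)\gtrsim\log n$ and $R(y)\lesssim1$. ∎

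By (10), the Marcinkiewicz and Lorentz norms are each within distortion $O((\log n)^{1-1/r})$ of $\rho$. Since $1-1/r<r/(r+1)$, the two extremes are easier to approximate than the worst risk measures between them.

**Example 5.2.** Let $\phi(t)=\sqrt t$. The $\chi^2$ risk measure approximates both extremes within $O(\sqrt{\log n})$, but its worst-case distortion on the class is of order $\log n$. Choosing the divergence for the target reduces this to order $(\log n/\log\log n)^{2/3}$. No choice of divergence function and radius improves that order.

## 6 Conclusion

The fundamental function determines, up to universal constants, how well divergence balls can represent its class. For Pareto tails, attaining this optimum requires a divergence whose fundamental function differs from the target's.

Our examples and our approximating divergences depend on $n$, and the divergences come from a minimax argument. Computing them efficiently is a natural next problem. We have not optimized constants, so the results describe orders of growth and do not predict gains at a particular sample size.

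## A Appendix

### A.1 Proof of Proposition 2.3

**Lemma A.1.** *If $\rho$ is a divergence risk measure and $\bar x$ is a mixture of $x_1,\dots,x_k\in\mathcal E_n$, then $\rho(\bar x)\le3\max_j\rho(x_j)$.*

*Proof.* Let the weights be $\pi_j>0$. By conditional Jensen, it suffices to consider feasible densities of the form $h(\bar x)$ in (1). Put
$$y_j=(h(x_j)-1)^+,\qquad d_j=\mathbb Ey_j,\qquad e_j=\mathbb Ef(1+y_j),\qquad d=\sum_j\pi_jd_j.$$
Since $f\ge0$ and $f(1)=0$, we have $\sum_j\pi_je_j\le\varepsilon$. Also $1-d=\mathbb E\min\{h(\bar x),1\}$, so Jensen's inequality gives $f(1-d)\le\varepsilon$. With $0/0=0$, define
$$\lambda_j=1+\frac{d_j}d+\frac{e_j}\varepsilon,\qquad z_j=\frac1{\lambda_j}\left((1+y_j)+\frac{d_j}d(1-d)+\frac{e_j}\varepsilon\right).$$
Then $z_j$ has mean one and is a convex combination of $1+y_j$, $1-d$ and $1$. Hence $\mathbb Ef(z_j)\le(e_j+\varepsilon d_j/d)/\lambda_j\le\varepsilon$.

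Since $h(x_j)\le\lambda_jz_j$, we obtain $\mathbb E[\bar xh(\bar x)]\le\sum_j\pi_j\lambda_j\rho(x_j)$. Finally, $\sum_j\pi_j\lambda_j\le3$. ∎

*Lower bound.* Suppose that $\lambda R\le\rho\le\lambda\Delta R$ on $\mathcal E_n$. On $\mathcal E_n$, the supremum in (1) can be restricted to the compact convex set of feasible densities in $\mathcal E_n$.

For $z\in\mathcal Z$ we have $\mathbb E[\lambda xz]\le\rho(x)$ for all $x\in\mathcal E_n$. The finite-dimensional minimax theorem, with $x$ ranging over the simplex, gives a feasible density $z'\ge\lambda z$. Mixtures of feasible densities are feasible, and so are their rearrangements. By Lemma A.1,
$$\lambda\langle\bar x,\bar z\rangle\le\rho(\bar x)\le3\lambda\Delta.$$

*Upper bound.* Let $\mathcal C$ be the set of pairs of increasing, convex, $n$-Lipschitz functions $\Phi,\Psi:[0,n]\to[0,n^2]$ with $\Phi(0)=0$ and $\Phi(u)+\Psi(v)\ge uv$. This set is convex and compact in the uniform norm. Kantorovich duality with mutually conjugate potentials (Villani, 2003, Chapters 1–2) states that
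$$\langle\bar x,\bar z\rangle=\min_{(\Phi,\Psi)\in\mathcal C}\big(\mathbb E\Phi(\bar x)+\mathbb E\Psi(\bar z)\big).$$
The objective is continuous and affine in $(\Phi,\Psi)$ and in the pair of laws. By the minimax theorem of Sion (1958), one pair in $\mathcal C$ satisfies
$$\max_{x\in B}\mathbb E\Phi(x)+\max_{z\in\mathcal Z}\mathbb E\Psi(z)=\Gamma_n(R).\tag{11}$$

Let $c$ be a subgradient of $\Psi$ at $1$. Put $f(v)=\Psi(v)-\Psi(1)-c(v-1)$ on $[0,n]$, and $f=\infty$ beyond $n$. For $\delta>0$, take $\varepsilon=\max_{\mathcal Z}\mathbb Ef(z)+\delta$.

The resulting ball contains $\mathcal Z$, so $\rho\ge R$ on $\mathcal E_n$. For $x\in B$ and any feasible $Z$,
$$\mathbb E[xZ]\le\mathbb E\Phi(x)+\mathbb E\Psi(Z)\le\Gamma_n(R)+\delta.$$
Thus $R\le\rho\le(\Gamma_n(R)+\delta)R$ on $\mathcal E_n$. ∎

### A.2 Proof of Proposition 3.3

We first reduce the task to finding two families of functions.

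**Lemma A.2.** *Let $\mathcal X$ and $\mathcal W$ be finite sets of nonnegative decreasing functions which are constant on $(0,1/n)$, and let $M\ge1$. Suppose that*
$$\int_0^tx\le\psi(t),\qquad\int_0^tw\le\phi(t),\qquad\langle x,w\rangle\le M$$
*for all $x\in\mathcal X$, $w\in\mathcal W$ and $t$. Then there is a set $\mathcal W'$ such that $\langle\bar x,\bar w\rangle\le8M\,\Gamma_n(R_{\mathcal W'})$ for all mixtures $\bar x$ of $\mathcal X$ and $\bar w$ of $\mathcal W$.*

*Proof.* Round all tail probabilities down to multiples of $1/n$. This gives pointwise smaller functions, which form sets $\mathcal X',\mathcal W'\subset\mathcal E_n$. Nonzero tail probabilities were at least $1/n$, so each shrinks by at most a factor two. By (2), the corresponding mixtures satisfy $\langle\bar x,\bar w\rangle\le2\langle\bar x',\bar w'\rangle$.

For $x\in\mathcal X'$ we have $\mathbb Ex\le1$ and, by (3), $\|x\|_{M_\phi}\le2$. Lemma 3.2 gives $R_{\mathcal W'}(x)\le3M$. For $w\in\mathcal W'$, the density $z_w\ge w-1$ belongs to the envelope of $R_{\mathcal W'}$. Hence
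$$\langle\bar x',\bar w'\rangle\le3M\,\Gamma_n(R_{\mathcal W'})+1\le4M\,\Gamma_n(R_{\mathcal W'}).\qquad∎$$

We may assume $H_\eta(K)>0$. Fix an admissible system whose integral in (8) is $h\ge H_\eta(K)/2$.

*Step 1: a weight function.* Let $G$ vanish at $0$ and equal $\eta$ on the intervals $[a_i,b_i]$. Let it be affine on $[0,a_1]$ and on the gaps, and constant after $b_m$. Then $G$ is concave and $G\le\eta$. Put $w=G'$.

For $i<m$, the slope of $G$ after $b_i$ is at most $E(a_{i+1})\le E(b_i)/K$. For $i=m$ it is zero. Therefore
$$G(Kb_i)\le2\eta(b_i).\tag{12}$$

*Step 2: dyadic levels.* The function $y=1/\eta(s)$ on $[0,b_m]$ is bounded, decreasing, left-continuous and at least one. Call an integer $k$ a *level* if $y$ takes a value in $[2^k,2^{k+1})$, and put $t_k=\max\{t:y(t)\ge2^k\}$.

Since $y$ is constant on $(b_{i-1},a_i]$, the point $t_k$ lies in some $[a_i,b_i]$. We say that $k$ belongs to block $i$. Define
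$$s_k=s(t_k),\qquad\alpha_k=\frac{t_k}{s_k}=\frac{\eta(t_k)}{K\eta(b_i)},\qquad m_k=2^kG(s_k),\qquad g=\sum_k2^k\eta(t_k).$$
We have $\frac12<2^k\eta(s_k)\le1$ and $h\le2g$. Using (12) for the second inequality,
$$m_k\le1,\qquad\sum_k\alpha_km_k\le2g/K.\tag{13}$$

In block $i$, we have $\eta(t_k)\le\min\{\eta(b_i),2^{-k}\}$ and $2^{-k}<2\eta(s_k)\le2K\eta(b_i)$. At most $2+\log_2K$ of its levels satisfy $2^{-k}>\eta(b_i)$, and the others are bounded by a geometric series. Thus the $\alpha_k$ in one block sum to at most $(4+\log_2K)/K\le1$.

*Step 3: a random family.* Independently in each block, select at most one level, choosing $k$ with probability $\alpha_k$. Let $A$ be the set of selected levels, and put $M=1+4g/K$. As in the standard alteration method, we discard the bad outcomes:
$$x_A=\sum_{k\in A}2^k\chi_{(0,s_k]}\quad\text{if }\sum_{k\in A}m_k\le M,\qquad x_A=0\quad\text{otherwise}.$$
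By construction, $\langle x_A,w\rangle\le M$. We claim that
$$\int_0^tx_A\le\frac{5t}{\eta(t)}.\tag{14}$$
Levels with $s_k\ge t$ satisfy $2^k\le1/\eta(t)$, so together they contribute at most $2t/\eta(t)$.

A level with $s_k<t$ contributes at most $1/E(s_k)\le t/\eta(t)$. Suppose that $k$ is in block $i$ and $k'$ is in block $i+2$ or later. Admissibility gives $s_k\le Kb_i\le a_{i+1}$ and $s_{k'}\ge a_{i+2}$, hence $E(s_{k'})\le E(s_k)/K$. These levels therefore contribute at most $2(1-1/K)^{-1}t/\eta(t)\le3t/\eta(t)$. This proves (14).

*Step 4: the mixture.* Let $\bar x$ be the mixture of the $x_A$ under the law of $A$. Condition on $k\in A$. By independence, (13) and Markov's inequality, the outcome is retained with probability at least $1/2$. Hence $P(\bar x\ge2^k)\ge\alpha_ks_k/2=t_k/2$. It follows that
$$\bar x^*\ge\frac12\sum_k2^k\chi_{(0,t_k/2)},\qquad\langle\bar x,w\rangle\ge\frac12\sum_k2^kG(t_k/2)\ge\frac g4.$$

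If $\eta=\phi$, apply Lemma A.2 with $\mathcal X=\{x_A/5\}_A$ and $\mathcal W=\{w\}$. If $\eta=\psi$, exchange the two sets. In both cases (3) and (14) verify the hypotheses, and
$$\Gamma_n(R_{\mathcal W'})\ge\frac g{160(1+4g/K)}\gtrsim\min\{K,h\}.\qquad∎$$

### A.3 Proof of Proposition 3.4

Put $\theta=K^{1/4}\ge2$ and $c_i=\theta^i/n$. The *windows* are the intervals $W_i=[c_i,c_{i+1}]$ with $i\ge0$ and $c_{i+5}\le1$. We call $W_i$

- *$\eta$-flat* if $\eta(c_{i+5})\le2\eta(c_i)$;
- *$\eta$-good* if $\eta(c_{i+5})\le\theta^4\eta(c_i)$, or equivalently $E(c_{i+5})\le E(c_i)/\theta$.

Every $\eta$-flat window is $\eta$-good. For a continuous, increasing, concave $G$ with $G(0)=0$ and $G\le\eta$, define
$$F_\eta(G,i)=\int_{W_i}\frac{dG(t)}{\eta\big(Kt\,G(c_{i+1})/G(t)\big)},$$
with value zero if $G\equiv0$. The argument of $\eta$ lies in $[Kt,c_{i+5}]$.

**Lemma A.3.**

1. *Any set of $\eta$-good windows splits into $21$ classes with the following property: choosing one interval in each window of a class gives an admissible system.*
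2. *The sum of $F_\eta(G,i)$ over all $\eta$-good windows is at most $21H_\eta(K)$.*
3. *If $W_i$ is not $\eta$-good, then $F_\eta(G,i)\le\theta^{-3}\log\theta$.*

*Proof.* (1) List the indices as $i_1<i_2<\cdots$. Goodness gives $E(c_{i_{j+5}})\le E(c_{i_j})/\theta$. Therefore
$$E(c_{i_{j+21}})\le E(c_{i_{j+1}})/K\le E(c_{i_j+1})/K.$$
Group the windows by $j$ modulo $21$.

(2) Fix a class. In each of its windows $W_i$, take $a=c_i$ and choose $b\in W_i$ with $\eta(b)=\max\{G(c_{i+1}),\eta(a)\}$. Let $s$ be the shift function of the resulting system, and write $\eta^{-1}(g)=\inf\{t:\eta(t)\ge g\}$.

For $t\in W_i$, put $t'=\eta^{-1}(G(t))$ and $t''=\max\{t',a\}$. Then $t''\le\min\{t,b\}$ and $\eta(t'')=\max\{G(t),\eta(a)\}$. Since $G(c_{i+1})\ge G(t)$,
$$Kt\,\frac{G(c_{i+1})}{G(t)}\ge Kt''\frac{\eta(b)}{\eta(t'')}=s(t'')\ge s(t').$$
The substitution $g=G(t)$ bounds the sum over the class by
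$$\int_0^{\eta(b_m)}\frac{dg}{\eta(s(\eta^{-1}(g)))}=\int_{[0,b_m]}\frac{d\eta(t)}{\eta(s(t))}\le H_\eta(K).$$

(3) We have $G'(t)\le E(t)$ almost everywhere. On $W_i$ we also have $E(t)\le E(c_i)<\theta E(c_{i+5})\le\theta E(Kt)$. The integrand is therefore at most $\theta/(Kt)$. ∎

Fix mixtures $\bar x$ of $B$ and $\bar z$ of $\mathcal Z$. Write $S=S_{\bar x}$ and $T=S_{\bar z}$. We bound $\int_0^1\bar x^*\bar z^*$ in four steps.

*Step 1: end ranges and flat windows.* By (3) and (6), $\bar x^*\bar z^*\le4/\max\{t,1/n\}$. The part of $(0,1)$ outside the windows therefore contributes $O(1+\log\theta)=O(K)$.

On a $\phi$-flat window, $\bar x^*\le4/\phi(c_{i+5})$. Its contribution is at most $4F_\phi(G,i)$ with $G(t)=\int_0^t\bar z^*$. The symmetric statement holds for $\psi$-flat windows. By (5) and Lemma A.3(2), all flat windows together contribute $O(H_\phi(K)+H_\psi(K))$.

Let $N$ be the number of remaining windows, which are flat for neither function.

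*Step 2: a constraint on the mixtures.* Put $\alpha=S/\sigma$ and $\beta=T/\tau$, with $0/0=0$. For $x\in B$ and $z\in\mathcal Z$,
$$\min\{S_x(u),S_z(v)\}\ge\frac{S_x(u)}{\sigma(u)}\,\frac{S_z(v)}{\tau(v)}\,\min\{\sigma(u),\tau(v)\}.$$
Average independently over the components of the two mixtures, and integrate. By (2) and $\langle x,z\rangle\le1$,
$$\int_0^\infty C(u)\,du\le1,\qquad\text{where } C(u):=\int_0^\infty\min\{\beta(v)S(u),\alpha(u)T(v)\}\,dv.\tag{15}$$

*Step 3: the remaining windows.* Let $U=\{\alpha>\theta^{-3}\}$ and $V=\{\beta>\theta^{-3}\}$. Split $\bar x^*=x_0+x_1$ and $\bar z^*=z_0+z_1$, where
$$x_1(t)=|\{u\in U:S(u)>t\}|,\qquad z_1(t)=|\{v\in V:T(v)>t\}|.$$
Then $\bar x^*\bar z^*\le x_0z_0+\bar x^*z_1+x_1\bar z^*$.

If $u\notin U$ and $S(u)>t$, then $\sigma(u)>\theta^3t$, and likewise for $v\notin V$. Thus (3) and (6) give $x_0z_0\le4/(\theta^3t)$. This term contributes at most $4\theta^{-3}\log\theta$ per window.

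For the term $\bar x^*z_1$, put
$$G(t)=\int_0^tz_1=\int_V\min\{t,T(v)\}\,dv,\qquad t\geq 0.$$
This function is concave, and $G\le\phi$ on $[0,1]$ by (5). We may assume $G\not\equiv0$. Call $u$ *controlled* if $S(u)>0$ and
$$\alpha(u)\ge\frac{G(S(u))}{K\,G(\theta S(u))}.$$
Every controlled $u$ satisfies $G(S(u))\le KC(u)$. There are two cases.

- If $\alpha(u)\ge1/K$, the claim holds because $\beta\ge1/K$ on $V$.
- If $\alpha(u)<1/K$, then $\beta\ge\theta\alpha(u)$ on $V$. Hence $C(u)\ge\alpha(u)G(\theta S(u))\ge G(S(u))/K$.

By Fubini's theorem and (15), the controlled $u$ contribute at most $K$ in total to $\int_0^1\bar x^*z_1$.

Now let $t\in W_i$, and let $u$ be uncontrolled with $S(u)>t$. The function $t\mapsto tG(\theta t)/G(t)$ is increasing, so
$$\sigma(u)=\frac{S(u)}{\alpha(u)}>Kt\,\frac{G(\theta t)}{G(t)}\ge Kt\,\frac{G(c_{i+1})}{G(t)}.$$
By (6), the uncontrolled $u$ contribute at most $2F_\phi(G,i)$ to $\int_{W_i}\bar x^*z_1$.

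The term $x_1\bar z^*$ is symmetric, with $\psi$ in place of $\phi$. Parts (2) and (3) of Lemma A.3 now give
$$\langle\bar x,\bar z\rangle\lesssim K+H_\phi(K)+H_\psi(K)+N\theta^{-3}\log\theta.\tag{16}$$

*Step 4: absorbing the last term.* By (3), for each window some $\eta\in\{\phi,\psi\}$ satisfies
$$\eta(c_{i+5})\le\sqrt2\,\theta^{5/2}\eta(c_i).$$
One choice of $\eta$ works for at least $N/2$ of the remaining windows, and these windows are $\eta$-good. Lemma A.3(1) provides a class with at least $N/42$ of them. Their left endpoints form an admissible system of points.

Successive windows in this class are at least $21$ indices apart and are not flat. Hence $\eta$ at least doubles from each point to the next, and every term in (9) is at least $\theta^{-5/2}/(2\sqrt2)$. Consequently $H_\eta(K)\gtrsim N\theta^{-5/2}$. Since $\log\theta\lesssim\sqrt\theta$, this absorbs the last term of (16). ∎

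### A.4 Proof of Corollary 3.6

For a rearrangement invariant norm, define $B$, $\mathcal Z$ and $\Gamma_n$ as before, omitting the condition $\mathbb Ez=1$. The proofs of Lemma 2.4, Proposition 3.4 and (11) do not use that condition. Proposition 3.3 applies to the norms $R_{\mathcal W}(|\cdot|)$, since omitting it only enlarges $\mathcal Z$. It remains to replace Proposition 2.3.

Take $\Phi$ from (11) and extend it by $\infty$ beyond $n$. The Luxemburg norm with unit ball $\{X:\mathbb E\Phi(|X|)\le\max_{x\in B}\mathbb E\Phi(x)+\delta\}$ has distortion at most $\Gamma_n+\delta$.

Conversely, suppose that $\|x\|_\Phi^L\le\|x\|\le\Delta\|x\|_\Phi^L$ on $\mathcal E_n$, after rescaling the argument of a Young function $\Phi$. Let $\Psi$ be its conjugate. Each $x\in B$ has $\mathbb E\Phi(x)\le1$. Each $z\in\mathcal Z$ has Orlicz norm, and hence Luxemburg norm, at most $\Delta$ with respect to $\Psi$, so $\mathbb E\Psi(z/\Delta)\le1$. Both inequalities pass to mixtures, and Young's inequality gives $\Gamma_n\le2\Delta$. ∎

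### A.5 Plain Language Summary

A risk measure condenses the errors of a prediction system into one number while giving extra weight to large errors. Divergence risk measures are especially convenient for training, but they cannot express every way of weighting errors. We determine how much can be lost by using them, for each level of sensitivity to extreme errors. The loss grows slowly with the amount of data. For heavy tails, the divergence with the same sensitivity as the target is not always the best substitute, and we show how much better a substitute can be.
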